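# Mixing environments that imitate periodicity along the trajectory of a random walk

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rémillard and Vaillancourt detect periodicity of the environment of a nearest neighbor walk on $\mathbb Z$ from the likelihoods of periodic models. We construct mixing environments in which all these normalized log-likelihoods converge almost surely to those of a periodic environment. Only recurrent periodic environments can be imitated in this way. Among those, imitation is impossible for least period 2, possible for least period 3 exactly when the walk has entropy at least $\frac12\log2$ per step, and always possible for larger prime periods. This follows from a complete description of the possible limit sets of the edge frequencies modulo $d$ in totally ergodic environments. For iid environments with zero speed, under the usual moment conditions, we compute the limit set from the support of the environment, and show that the normalized log-likelihoods diverge for every $d\ge2$.

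**Keywords:** Random walks, random environments, periodicity, maximum likelihood, limit points

## 1 Introduction

The period of an environment can be read from one trajectory by fitting a $d$-periodic model for each $d$ and plotting the likelihood against $d$. We ask whether a mixing environment can produce the same plot in the limit.

Let $\alpha\in(0,1)^{\mathbb Z}$ and $\rho_x=\{1-\alpha(x)\}/\alpha(x)$. Under the quenched law $P^\alpha$, the walk $X$ starts at $0$ and moves from $x$ to $x+1$ with probability $\alpha(x)$, and to $x-1$ otherwise. The annealed law is denoted by $\mathbb P$. We call $\{y,y+1\}$ the edge $y$ and give it the conductance $c_y$, where $c_0=1$ and $c_{y-1}/c_y=\rho_y$. Set $S=\sum_{y\ge0}1/c_y$.

Random environments are assumed stationary, with $\mathbb E(\log\rho_0)$ well defined. Such an environment is *totally ergodic* if all powers of the shift $T$ are ergodic. Then $X_n/n$ converges almost surely to a constant $v$, and $v>0$ iff $\mathbb E(S)<\infty$ (Solomon, 1975; Alili, 1999). A *factor of iid*, that is, a shift-equivariant measurable function of an iid sequence, is mixing and hence totally ergodic.

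Among the first $n$ steps, let $A^{(d)}_{n,j}$ and $B^{(d)}_{n,j}$ count those made to the right and to the left from sites congruent to $j$ modulo $d$. The $d$-periodic maximum likelihood estimator and its log-likelihood are

$$p_n^{(d)}(j)=\frac{A^{(d)}_{n,j}}{A^{(d)}_{n,j}+B^{(d)}_{n,j}},\qquad L_{n,d}=-\sum_{j\in\mathbb Z_d}G\left(A^{(d)}_{n,j},B^{(d)}_{n,j}\right),$$

where $G(s,t)=(s+t)\log(s+t)-s\log s-t\log t$.

Rémillard and Vaillancourt (2019) prove that if $\alpha=p$ has least period $q$, then $L_{n,d}/n$ has an almost sure limit $\mathcal L_d(p)$, which is maximal exactly at the multiples of $q$. In totally ergodic environments with $v\ne0$, they obtain a limit that does not depend on $d$. For $v=0$ they report two simulations with erratic likelihoods.

The closest results at zero speed concern iid environments. For the uniformly elliptic Sinai walk, Gantert et al. (2010), building on Golosov (1984), find the limit in law of the recentered occupation measure and the almost sure upper limit of its largest atom. Comets et al. (2022) obtain, in the arithmetic case, the limit in law of the empirical environment seen from the particle. Gantert and Shi (2002) show that a transient walk with zero speed has, infinitely often, spent a positive fraction of its time at one site. In dynamics, Sigmund (1974) realizes any continuum of invariant measures as the limit set of a suitably chosen orbit in a system with specification, and Coates and Schindler (2026) compute almost sure limit sets for intermittent maps. We borrow from Sigmund the idea of following finer and finer chains in a continuum. Here it has to work for almost every realization of a mixing process.

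Section 2 determines which limit sets can occur in totally ergodic environments. Section 3 applies this to the imitation of periodic environments, and Section 4 treats iid environments.

## 2 Limit points of the edge frequencies

### 2.1 Reduction to edge counts

Let $\Sigma_d$ be the simplex of probability vectors on $\mathbb Z_d$, also regarded as periodic functions on $\mathbb Z$. Let $W$ be the set of families $w=(w^{(d)})_{d\ge1}$, with $w^{(d)}\in\Sigma_d$, such that $w^{(d)}$ is the reduction modulo $d$ of $w^{(kd)}$ for all $k$. This convex set is compact for the distance

$$\|w-\tilde w\|=\sum_{d\ge1}2^{-d}\,|w^{(d)}-\tilde w^{(d)}|_1 .$$

The rotation $(\sigma w)^{(d)}(j)=w^{(d)}(j-1)$ is an isometry, and its only fixed point is the family $u$ of uniform vectors. An *invariant continuum*, in $W$ or in $\Sigma_d$, is a nonempty compact connected set $K$ with $\sigma K=K$. For $0\le a\le1\le b\le\infty$, set

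$$W(a,b)=\left\{w\in W:\ a\,w^{(d)}(j)\le w^{(d)}(j-1)\le b\,w^{(d)}(j)\text{ for all }d,j\right\},$$

the second inequality being void if $b=\infty$.

Let $N_n(y)$ be the number of crossings of the edge $y$, in either direction, during the first $n$ steps. The reductions of $N_n/n$ define the *edge frequencies* $w_n\in W$. Crossings of an edge alternate in direction, so

$$2A^{(d)}_{n,j}=nw_n^{(d)}(j)+\frac{X_n}d+O(1),\qquad 2B^{(d)}_{n,j}=nw_n^{(d)}(j-1)-\frac{X_n}d+O(1).\tag{1}$$

In particular, if $X_n/n\to0$, then

$$L_{n,d}/n-\Lambda_d(w_n)\to0,\qquad\text{where }\ \Lambda_d(w)=-\frac12\sum_{j\in\mathbb Z_d}G\left\{w^{(d)}(j),w^{(d)}(j-1)\right\}.\tag{2}$$

We also apply $\Lambda_d$ to vectors of $\Sigma_q$ when $d\mid q$. The function $G$ is concave and homogeneous, and $0\le G(s,t)\le(s+t)\log2$, with equality on the right iff $s=t$. Thus $\Lambda_d$ is continuous and convex on $\Sigma_d$, takes values in $[-\log2,0]$, and equals $-\log2$ only at the uniform vector.

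The next lemma, proven in A.1, says that the edge counts of a slow walk are locally proportional to the conductances. Write $r_n=\max_{t\le n}|X_t|$.

**Lemma 1** *In any environment, almost surely for all large $n$,*

$$D_n:=\sum_{y\in\mathbb Z}\big|\alpha(y)N_n(y-1)-\{1-\alpha(y)\}N_n(y)\big|\le7\sqrt{n(r_n+\log n)}.$$

### 2.2 Totally ergodic environments

The following restrictions are proven in A.2.

**Proposition 1** *In a totally ergodic environment, the set of limit points of $(w_n)$ is almost surely a nonrandom invariant continuum $K$. If $v\ne0$, then $K=\{u\}$. If $v=0$ and $a\le\rho_0\le b$ almost surely, then $K\subset W(a,b)$.*

By (1), the case $v\neq0$ recovers the constant limit in Corollary 1 of Rémillard and Vaillancourt (2019). Our main construction, given in A.3, shows that every invariant continuum occurs.

**Theorem 1** *Let $K\subset W$ be an invariant continuum, $w_*\in K$ and $R>1$. Let $\psi\ge0$ be nondecreasing with $\psi(s)/s\to0$ as $s\to\infty$. There is a factor of iid environment, with $\mathbb E|\log\rho_0|<\infty$ and $\mathbb E\psi(S)<\infty$, such that:*

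*(i) almost surely, $X_n\to+\infty$, $X_n/n\to0$, and the set of limit points of $(w_n)$ is $K$;*

*(ii) for every $d$, $w_n^{(d)}$ converges in law under $\mathbb P$ to $\sigma^Uw_*^{(d)}$, with $U$ uniform on $\mathbb Z_d$;*

*(iii) if $K\subset W(1/R,R)$, then $1/R\le\rho_0\le R$.*

## 3 Imitation of a periodic environment

Let $p$ have least period $q\ge2$. We say that $p$ can be *imitated* if there is a totally ergodic environment in which

$$L_{n,d}/n\to\mathcal L_d(p)\quad\text{almost surely, for every }d\ge1 .$$

We say that $p$ can be *strongly imitated* if, in addition, this environment can be taken to be a factor of iid, bounded away from $0$ and $1$, in which $p_n^{(q)}$ converges in law to $p(\cdot+U)$ with $U$ uniform on $\mathbb Z_q$. The estimator then returns $p$ itself, up to its phase.

The environment $p$ is recurrent iff $\rho_1\cdots\rho_q=1$, which is also equivalent to zero speed. Its conductances are then periodic, and normalizing them gives a vector $z_p\in\Sigma_q$. The map $p\mapsto z_p$ is a homeomorphism from the recurrent $q$-periodic environments onto the interior of $\Sigma_q$. The next two results are proven in A.4 and A.5.

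**Proposition 2** *The environment $p$ can be imitated iff it is recurrent and the set*

$$\mathcal Z_p=\{z\in\Sigma_q:\ \Lambda_d(z)=\Lambda_d(z_p)\text{ for all }d\mid q\}$$

*contains an invariant continuum. If such a continuum contains $z_p$ and lies in the interior of $\Sigma_q$, then $p$ can be strongly imitated.*

**Theorem 2** *Let $p$ have least period $q\ge2$.*

*(a) If $p$ can be imitated, then $p$ is recurrent and $\mathcal L_2(p)=-\log2$. In particular $q\ne2$.*

*(b) If $q=3$ and $p$ is recurrent, then $p$ can be imitated iff $\mathcal L_3(p)\le-\frac12\log2$. It can be strongly imitated iff this inequality is strict.*

*(c) If $q\ge5$ is prime, every recurrent $p$ can be strongly imitated.*

*(d) For every $q\ge3$, the set of environments of least period $q$ satisfying the two conditions in (a) has a nonempty relatively open subset whose elements can be strongly imitated.*

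For a recurrent $p$, the condition on $\mathcal L_2(p)$ is automatic when $q$ is odd. When $q$ is even, it says that $z_p$ gives mass $1/2$ to the even residues. The number $-\mathcal L_q(p)$ is the entropy per step of the walk.

**Example 1** *Here $-\frac12\log2\approx-0.3466$. The environment $p=(0.5,0.9,0.1)$ has $\mathcal L_3(p)\approx-0.3585$ and can be strongly imitated. The environment $p=(0.5,0.91,0.09)$ has $\mathcal L_3(p)\approx-0.3348$, so no totally ergodic environment imitates it.*

**Remark 1** *All our imitations come from Theorem 1, so they can be required to satisfy $\mathbb E\psi(S)<\infty$. Hence the assumption $\mathbb E(S)<\infty$, which gives constant limiting likelihoods, cannot be replaced by any sublinear moment of $S$, even for uniformly elliptic factors of iid.*

**Remark 2** *Imitation concerns $L_{n,d}/n$ and $p_n^{(d)}$ for each fixed $d$. Other features of the trajectory can separate the two models. For instance, our walks are transient, whereas the imitated walks are recurrent.*

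## 4 Behavior under iid environments with zero speed

Suppose that the $\rho_x$ are iid and satisfy one of the following standard conditions.

- **(R)** $\mathbb E(\log\rho_0)=0$ and $0<\mathbb E(\log^2\rho_0)<\infty$.
- **(T)** $\mathbb E(\log\rho_0)<0$ and, for some $\kappa\in(0,1]$, $\mathbb E(\rho_0^\kappa)=1$ and $\mathbb E(\rho_0^\kappa\log^+\rho_0)<\infty$.

Let $a$ and $b$ be the essential infimum and supremum of $\rho_0$. In both cases $v=0$ and $0\le a<1<b\le\infty$. We prove in A.6 that the limit set is then as large as Proposition 1 allows.

**Theorem 3** *Under (R) or (T), the set of limit points of $(w_n)$ is almost surely $W(a,b)$.*

Since $a<1<b$, the projection of $W(a,b)$ on $\Sigma_d$ contains nonuniform vectors for every $d\ge2$. So (2) gives the following.

**Corollary 1** *Under (R) or (T), almost surely, for every $d\ge2$, the limit points of $L_{n,d}/n$ form the nondegenerate interval $[-\log2,\ \max_{W(a,b)}\Lambda_d]$.*

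**Example 2** *Both zero speed simulations of Rémillard and Vaillancourt (2019) are covered. The uniform law on $(0.4,0.61)$ for $\alpha(0)$ satisfies (T), with limit set $W(39/61,3/2)$. The uniform law on $(0,1)$ satisfies (R), with limit set $W$. In the latter case every point of $[-\log2,0]$ is a limit point of $L_{n,d}/n$, for every $d\ge2$.*

## 5 Conclusion

At zero speed, the limiting likelihoods of a periodic environment can also be produced by a mixing one. Whether this happens for a given environment is decided by the topology of a level set in a finite-dimensional simplex. We have solved that question for prime periods. For composite periods we have the criterion and an open set of examples, but no closed form. Under (R) or (T), iid environments never imitate a periodic one, because their normalized likelihoods do not converge for $d\ge2$.

## A Proofs of the main results

Let $\tau_x$ be the hitting time of $x$. We use two standard facts on networks (Doyle and Snell, 1984). An excursion from the site $x$ crosses the edge $y$ with probability at most $c_y/(c_{x-1}+c_x)$. For the walk reflected in a finite interval around $x$, the mean number of crossings of $y$ per excursion is twice this ratio.

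Put $e_n(y)=|N_n(y-1)-\rho_yN_n(y)|$. This is $1+\rho_y$ times the term of index $y$ in $D_n$, and it vanishes at unvisited sites. Telescoping gives

$$\left|\frac{N_n(y)}{c_y}-\frac{N_n(y')}{c_{y'}}\right|\le\sum_{s=y}^{y'-1}\frac{e_n(s+1)}{c_s},\qquad y<y'.\tag{3}$$

### A.1 Proof of Lemma 1

Let $N_n^+(y)$ and $N_n^-(y)$ count the steps from the site $y$ to the right and to the left, and let $M_n(y)=\{1-\alpha(y)\}N_n^+(y)-\alpha(y)N_n^-(y)$. We have $|N_n(y)-2N_n^+(y)|\le1$ and $|N_n(y-1)-2N_n^-(y)|\le1$. Therefore

$$D_n\le2r_n+1+2\sum_{|y|\le r_n}|M_n(y)|.$$

For fixed $r$ and fixed signs, $\sum_{|y|\le r}\pm M_n(y)$ is a martingale with increments bounded by $1$. Azuma's inequality and a union bound over the signs give

$$P^\alpha\Big\{\sum_{|y|\le r}|M_n(y)|>2\sqrt{n(r+\log n)}\Big\}\le2^{2r+1}e^{-2r}n^{-2}.$$

This is summable over $r$ and $n$. The Borel–Cantelli lemma and the bound $2r_n+1\le3\sqrt{nr_n}$ finish the proof. ∎

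### A.2 Proof of Proposition 1

The limit set $\mathcal K$ is nonempty and compact. It is connected because $\|w_{n+1}-w_n\|\to0$ and $W$ is compact.

The set $\mathcal K$ is unchanged when the first step of the path is deleted. So, for a Borel set $\mathcal B$ of compact sets, the quenched probability $h(x)$ that $\mathcal K\in\mathcal B$ for the walk started at $x$ is harmonic. This means that $c_y\{h(y+1)-h(y)\}$ is constant. Since $c_y$ and $1/c_{-y}$ have the same law, $c_y$ cannot tend to infinity almost surely in both directions. By ergodicity, $\sum_{y\in\mathbb Z}1/c_y=\infty$ almost surely. Hence the bounded function $h$ is constant, and it equals $0$ or $1$ by Lévy's zero–one law.

Thus $\mathcal K=K(\alpha)$ almost surely, whatever the starting point, and $K(T\alpha)=\sigma^{-1}K(\alpha)$. The projection $K^{(d)}$ of $K(\alpha)$ on $\Sigma_d$ is then $T^d$-invariant, hence nonrandom. A compact subset of $W$ is determined by its projections, so $K$ is nonrandom and invariant.

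Suppose $v>0$; the case $v<0$ is symmetric. The vectors of edge counts modulo $d$ between $\tau_{kd}$ and $\tau_{(k+1)d}$, $k\ge0$, form a stationary sequence under $\mathbb P$, and $\tau_{kd}/k\to d/v$. By the ergodic theorem, $w_n^{(d)}$ converges. So $K$ is a single invariant point, which must be $u$.

If $v=0$, then $D_n=o(n)$ by Lemma 1. When $a\le\rho_y\le b$ for all $y$,

$$\sum_y\{aN_n(y)-N_n(y-1)\}^+\le(1+a)D_n,\qquad\sum_y\{N_n(y-1)-bN_n(y)\}^+\le(1+b)D_n,$$

the second bound being needed only for $b<\infty$. Reducing modulo $d$ gives $K\subset W(a,b)$. ∎

### A.3 Proof of Theorem 1

We place traps of levels $k=1,2,\dots$ in an environment with a drift to the right. The bottom of each trap is periodic, with a shape taken from $K$. At any late time two consecutive levels account for almost all steps, and their shapes are close.

Attach to each $x\in\mathbb Z$ the variables $\xi_k(x)$, $\zeta_i(x)$ and $J_i(x)$, for $k,i\ge1$, all independent. The first two are Bernoulli with parameters $\delta_k$ and $\eta_i$, and $J_i(x)$ is uniform on $\{0,\dots,i-1\}$. The parameters are chosen in Step 3, with $\eta_i\to0$.

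**Step 1: the shapes.** Since $K$ is compact and connected, for each $i$ there is an integer $M_i\geq1$ such that any two points of $K$ are joined by a chain of $M_i$ steps in $K$, each of length at most $1/i$, which is $1/i$-dense in $K$. To get one, walk through all points of a sufficiently fine finite net, with repetitions allowed. For each $s\in\mathbb Z$, fix such a chain $\gamma_{i,s}(0),\dots,\gamma_{i,s}(M_i)$ from $w_*$ to $\sigma^sw_*$. Extend it to all integers by its end values.

Let $k_1=1$, $k_{i+1}=k_i+iM_i$, and $\beta_i(x)=\max\{y\le x:\zeta_i(y)=1\}$. For $k_i\le k\le k_{i+1}$, set

$$Z_k(x)=\sigma^{\beta_i(x)}\,\gamma_{i,\,\beta_{i+1}(x)-\beta_i(x)}\big\{k-k_i-M_iJ_i(\beta_i(x))\big\}\in K .$$

The two definitions at $k=k_{i+1}$ agree, since both give $\sigma^{\beta_{i+1}(x)}w_*$. Because $\sigma$ is an isometry preserving $K$,

$$\|Z_{k+1}(0)-Z_k(0)\|\to0,\quad\text{and the limit set of }\{Z_k(0)\}_k\text{ is }K.\tag{4}$$

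Fix $k\in[k_i,k_{i+1}]$. The variable $J_i(\beta_i(0))$ is uniform and independent of $(\beta_i(0),\beta_{i+1}(0))$. Each of its values, with at most one exception, forces $Z_k(0)=\sigma^{\beta_i(0)}w_*$ or forces $Z_k(0)=\sigma^{\beta_{i+1}(0)}w_*$. Also $-\beta_i(0)$ is geometric with parameter $\eta_i\to0$, so it is asymptotically uniform modulo $d$. Hence

$$Z_k^{(d)}(0)\to\sigma^Uw_*^{(d)}\quad\text{in law}.\tag{5}$$

**Step 2: the environment.** Put $\Gamma=R/(R-1)$, $\ell_k=k\cdot k!$ and $R_k=\max(R,\ell_k)$. Let $(h_k)$ be an increasing sequence of positive integers with $R^{h_k}\ge\ell_k^2$. If $\xi_k(x)=1$, the *mark* $x$ makes a *claim of level $k$* on the $\lambda_k=2h_k+\ell_k+1$ edges of $[x-h_k,\,x+\ell_k+h_k]$. This claim is a *cell of level $k$* if it meets no other claim of level at least $k$. Such cells are disjoint. Each remaining edge is a cell of level $0$.

Define a height $f$ on edges, with $f=1$ on cells of level $0$. For a cell of level $k$ with mark $x$, let

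$$z=(1-1/k)\,Z_k^{(k!)}(x)+(1/k)\,u^{(k!)},$$

so that $1/\ell_k\le z\le1$, and set

$$f(y)=R^{h_k}\frac{z(y)}{z(x)}\quad(x\le y\le x+\ell_k),\qquad f(x-j)=f(x+\ell_k+j)=R^{h_k-j}\quad(0\le j\le h_k).$$

Let $\rho_y=f(y-1)/f(y)$ if the edges $y-1$ and $y$ lie in the same cell, and $\rho_y=1/R$ otherwise.

Translating all the auxiliary variables by one translates the cells and applies $\sigma$ to their shapes, so it translates $f$. The environment is therefore a factor of iid. Inside a cell of level $k$ we have $1/R_k\le\rho_y\le R_k$. Statement (iii) holds because $W(1/R,R)$ is convex and contains $u$.

We have $f\ge1$, with equality at both ends of each cell. If $g(y)$ is the index of the cell containing $y$, counted from left to right, then

$$c_y/c_s=R^{g(y)-g(s)}f(y)/f(s).\tag{6}$$

On a cell of level $k$,

$$\sum f\le\mu_k:=(\ell_k^2+2\Gamma)R^{h_k},\qquad\sum1/f\le4\Gamma,$$

with $\mu_0:=1$. By (6), $S\le4\Gamma^2f(0)$ and $\sum_{y<0}1/c_y=\infty$. Hence $X_n\to+\infty$.

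**Step 3: the parameters.** Set $n_0=1$. Given the parameters of the levels below $k$, let

$$C_k=\Gamma\mu_{k-1}+\ell_{k+1}(\ell_{k+1}+\Gamma),\qquad\varepsilon_k=\{k(1+R_{k+1})C_k\}^{-2},\qquad\delta_k=16\,\varepsilon_k^{-1}R^{-h_k}.$$

Choose $h_k$ so large that, for every possible shape of a cell of level $k$,

$$4\delta_k(n_{k-1}+\lambda_k)(1+\log R_k)\le2^{-k},\qquad\delta_k\sum_{y\in\text{cell}}\psi\{4\Gamma^2f(y)\}\le2^{-k}.\tag{7}$$

The first condition can be met since $\delta_k\lambda_k\to0$ as $h_k\to\infty$. For the second, note also that $\delta_k\mu_k$ does not depend on $h_k$, and that $\psi(s)\le\epsilon s+C(\epsilon)$ for every $\epsilon>0$. By stationarity, (7) gives $\mathbb E|\log\rho_0|<\infty$ and $\mathbb E\psi(S)<\infty$.

Consider the *truncated* environment, built after erasing all marks of level above $k$. Since $\delta_k\lambda_k\le1/8$, a claim of level $k$ is a cell there with probability at least $3/4$. By the ergodic theorem for $\xi_k$, the probability that $[0,m)$ contains at least $\delta_km/2$ such cells tends to one as $m\to\infty$.

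In such a cell, an excursion from the site $x+\ell_k+1$ crosses the last edge with probability at most $R^{-h_k}$. So the passage from this site to the right end of the cell lasts more than $R^{h_k}/2$ with probability at least $1/2$. These passages are disjoint in time, and independent under the quenched law. Therefore

$$\tau_m\ge\frac14\cdot\frac{\delta_km}2\cdot\frac{R^{h_k}}2=\frac m{\varepsilon_k}$$

with probability tending to one, uniformly in the shapes and hence in $(\eta_i)$. Choose $m_k\ge k$ for which the failure probability is at most $2^{-k}$. Then choose an integer $n_k>\max(n_{k-1},\lambda_k,m_k/\varepsilon_k)$ such that $\log n\le\varepsilon_kn$ for all $n\ge n_k$.

When this induction is complete, set $\eta_i=2^{-i}/n_{k_{i+1}}$.

**Step 4: the walk is slow.** Let $I_k=[-2n_k,2n_k]$. By (7), the probability that a claim of level above $k$ meets $I_k$ is at most $2^{-k}$. If none does, the true and truncated environments agree at all sites $|y|<n_k$. In the true environment we thus have

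$$\mathbb P(\tau_{m_k}<m_k/\varepsilon_k)\le2^{1-k}.$$

The indicators of the events $\{\tau_{jm_k}-\tau_{(j-1)m_k}<m_k/\varepsilon_k\}$, $j\ge1$, form a stationary sequence under $\mathbb P$. By the maximal ergodic inequality, all their initial averages are at most $1/2$, except on an event of probability at most $2^{2-k}$. Outside that event, $\tau_x\ge x/(4\varepsilon_k)$ for all $x\ge m_k$. Recall also that $\inf_tX_t>-\infty$ and $\varepsilon_kn_k\ge m_k\ge k$.

By the Borel–Cantelli lemma, almost surely the following hold for all large $k$:

- $r_n+\log n\le5\varepsilon_kn$ for all $n\ge n_k$;
- no claim of level above $k+1$ meets $I_{k+1}$;
- $Z_k(\cdot)$ and $Z_{k+1}(\cdot)$ are constant on $I_{k+1}$.

For the last property, note that $\zeta_i$ vanishes on $I_{k_{i+1}}$ for all large $i$. The first property gives $X_n/n\to0$.

**Step 5: the frequencies follow the shapes.** Let $k$ be large and $n_k\le n\le n_{k+1}$. Step 4 and Lemma 1 give

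$$E_n:=\sum_ye_n(y)\le(1+R_{k+1})D_n\le\frac{16\,n}{kC_k}.\tag{8}$$

Letting $y'\to\infty$ in (3) gives $N_n(y)\le\sum_{s\ge y}e_n(s+1)c_y/c_s$. For fixed $s$, sum $c_y/c_s$ over the edges $y\le s$ that lie in cells of level below $k$. By (6) and $f\ge1$, the result is at most $\Gamma\mu_{k-1}$. So those cells account for at most $\Gamma\mu_{k-1}E_n$ steps.

Next take a cell of level $j\in\{k,k+1\}$ with mark $x$. With $y$ and $s$ restricted to this cell,

$$\sum_{y\le s}\frac{f(y)}{f(s)}\le\Gamma\quad(s<x),\qquad\sum_{y>s}\frac{f(y)}{f(s)}\le\ell_j(\ell_j+\Gamma)\quad(s\ge x).$$

Neither bound depends on $h_j$. By (3),

$$\sum_{y\in\text{cell}}\left|N_n(y)-N_n(x)\frac{f(y)}{f(x)}\right|\le\ell_j(\ell_j+\Gamma)\sum_{s\in\text{cell}}e_n(s+1).$$

With (8), these bounds show that $N_n$ is within $C_kE_n\le16n/k$, in $\ell^1$, of a nonnegative combination of the height functions of the cells of levels $k$ and $k+1$ that meet $[-n,n]$.

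In such a cell, the edges of $[x,x+\ell_j)$ carry $f$-mass at least $jR^{h_j}$, and their reduction modulo $j!$ is proportional to $z$. The other edges carry mass at most $2\Gamma R^{h_j}$. Since every $d\le j$ divides $j!$, the element of $W$ defined by the normalized height function is within $O(1/j)$ of $Z_j(x)$. Moreover $x\in I_{k+1}$, so $Z_j(x)=Z_j(0)$. We conclude that

$$\max_{n_k\le n\le n_{k+1}}\|w_n-Z_k(0)\|\le O(1/k)+\|Z_{k+1}(0)-Z_k(0)\|\to0\quad\text{almost surely}.$$

The times $n_k$ are nonrandom, so (4) and (5) give (i) and (ii). ∎

### A.4 Proof of Proposition 2

For $z\in\Sigma_q$, define $\hat z\in W$ by $\hat z^{(d)}(j)=(m/d)\,z^{(m)}(j)$, where $m=\gcd(d,q)$ and $z^{(m)}$ is the reduction of $z$ modulo $m$. This lift is continuous and commutes with $\sigma$. By homogeneity, $\Lambda_d(\hat z)=\Lambda_m(z)$.

In a recurrent environment $p$, Lemma 1 shows that every limit point $w$ of $(w_n)$ satisfies $w^{(d)}(j-1)=\rho_jw^{(d)}(j)$ whenever $q\mid d$. So $w_n\to\hat z_p$ and $\mathcal L_d(p)=\Lambda_d(\hat z_p)$.

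Suppose that $p$ is imitated by an environment with speed $v$ and limit set $K$. If $v\ne0$, the limits of $L_{n,d}/n$ do not depend on $d$, contradicting $\mathcal L_q(p)>\mathcal L_1(p)$. So $v=0$ and $\mathcal L_1(p)=-\log2$. By (1) with $d=1$, the walk in $p$ has zero speed, so $p$ is recurrent. By (2), the invariant continuum $K^{(q)}$ lies in $\mathcal Z_p$.

Conversely, let $p$ be recurrent, and apply Theorem 1 to the lift $K$ of an invariant continuum in $\mathcal Z_p$. Each $\Lambda_d$ equals $\mathcal L_d(p)$ on $K$, so (2) gives imitation. If the continuum is interior, then $K\subset W(1/R,R)$ for some $R$, by compactness. If it also contains $z_p$, take $w_*=\hat z_p$. Then (1) and statements (ii) and (iii) give strong imitation. ∎

### A.5 Proof of Theorem 2

**(a)** Recurrence is part of Proposition 2. Any invariant continuum in the segment $\Sigma_2$ contains its midpoint. So $-\log2$ is a limit point of $L_{n,2}/n$ in the imitating environment, and $\mathcal L_2(p)=-\log2$. For $q=2$, this contradicts $\mathcal L_2(p)>\mathcal L_1(p)=-\log2$.

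**(b) and (c)** Let $q$ be an odd prime. Write $u$ for $u^{(q)}$, and $l=\mathcal L_q(p)\in(-\log2,0)$. Then $\mathcal Z_p=\{\Lambda_q=l\}$. For $0\le\epsilon<1$, consider the simplex $\Sigma^\epsilon=(1-\epsilon)\Sigma_q+\epsilon u$. It contains $z_p$ when $\epsilon$ is small.

We claim that $\mathcal Z_p\cap\Sigma^\epsilon$ is an invariant continuum if the sides of $\Sigma^\epsilon$ on which $\Lambda_q\ge l$ connect all its vertices. Let $Y=\{z\in\Sigma^\epsilon:\Lambda_q(z)\ge l\}$. Starting from any point of a segment, a convex function is nondecreasing in at least one direction. So a point of $Y$ can be moved within $Y$ to a face of lower dimension, and finally to a vertex. Hence $Y$ is connected. Next, $\Lambda_q$ is strictly increasing along rays from its unique minimizer $u$. Thus, for $z\in Y$, the segment $[u,z]$ meets $\mathcal Z_p$ in exactly one point, which depends continuously on $z$ by compactness. This map sends $Y$ onto $\mathcal Z_p\cap\Sigma^\epsilon$, which is therefore connected. Compactness and invariance are clear, and the claim follows.

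Let $q\ge5$. The residues $j$ and $j+2$ are not adjacent in $\mathbb Z_q$, so $\Lambda_q=0$ on the side of $\Sigma_q$ joining the corresponding vertices. These sides connect all vertices because $q$ is odd. Since $l<0$, the claim applies for small $\epsilon>0$, and Proposition 2 gives (c).

Let $q=3$. On a side of the triangle,

$$\Lambda_3(s,1-s,0)=-\tfrac12G(s,1-s)\ge-\tfrac12\log2,$$

with equality at $s=1/2$. So the claim applies for small $\epsilon>0$ if $l<-\frac12\log2$, and for $\epsilon=0$ if $l=-\frac12\log2$.

For the converse, note that an invariant continuum in $\Sigma_3$ contains a point whose largest coordinate is not unique. Otherwise the index of the largest coordinate would be locally constant, hence constant, contradicting invariance. Such a point lies on a segment from $u$ to the midpoint of a side. On that segment $\Lambda_3\le-\frac12\log2$, with equality only on the boundary of $\Sigma_3$. So imitation requires $l\le-\frac12\log2$. Under strong imitation, $K^{(3)}$ is interior by Proposition 1, and the inequality must be strict.

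**(d)** For $m\mid q$, let $V_m$ be the space of real functions in the span of the characters of $\mathbb Z_q$ of order exactly $m$. Let $\mathcal D=\{m\ge3:m\mid q\}$. For $m\in\mathcal D$, the space $V_m$ has dimension at least $2$. The conditions in (a) correspond exactly to the positive vectors $z=u+g$ with $g=\sum_{m\in\mathcal D}g_m$ and $g_m\in V_m$.

Near $u$, the function $\Lambda_q$ is analytic, and

$$\Lambda_q(u+g)+\log2=Q(g)+O(|g|^3),\qquad Q(g)=\frac q8\sum_{j\in\mathbb Z_q}\{g(j)-g(j-1)\}^2 .$$

The spaces $V_m$, $m\in\mathcal D$, are orthogonal for $Q$, which is positive definite on each of them. For $d\mid q$, we have $\Lambda_d(u+g)=\Lambda_q(u+\sum_{m\in\mathcal D,\,m\mid d}g_m)$. Define $F_m$, $m\in\mathcal D$, recursively by

$$\sum_{m\in\mathcal D,\ m\mid d}F_m(g)=\Lambda_d(u+g)+\log2,\qquad d\in\mathcal D .$$

These functions are analytic near $0$ and rotation invariant, and $F_m(g)=Q(g_m)+O(|g|^3)$. Together they determine $\Lambda_d(u+g)$ for all $d\mid q$.

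Write $g_m=\epsilon t_m\theta_m$, where $t\in[1/2,2]^{\mathcal D}$ and $\theta$ belongs to $\Theta=\prod_{m\in\mathcal D}\{\theta_m\in V_m:Q(\theta_m)=1\}$. The set $\Theta$ is compact, connected and rotation invariant. As $\epsilon\to0$, the map

$$\Phi_\theta(t)=\left(\epsilon^{-1}\sqrt{F_m(g)}\right)_{m\in\mathcal D}$$

tends to the identity in $C^1$, uniformly in $\theta$. Fix a small $\epsilon$. By the contraction principle, each $s\in[3/4,3/2]^{\mathcal D}$ has a unique preimage under $\Phi_\theta$, which is continuous in $\theta$.

The vectors with parameters $t\in(0.9,1.1)^{\mathcal D}$ and $\theta\in\Theta$ form a relatively open set. They have least period $q$ because $g_q\ne0$. Let $z_p$ be one of them, and put $s=\Phi_\theta(t)\in[3/4,3/2]^{\mathcal D}$. The vectors with parameters $(\Phi_{\theta'}^{-1}(s),\theta')$, $\theta'\in\Theta$, form a continuum in $\mathcal Z_p$ that contains $z_p$ and is interior to $\Sigma_q$. It is invariant since $\Phi_{\sigma\theta'}=\Phi_{\theta'}$. Proposition 2 applies. ∎

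### A.6 Proof of Theorem 3

By Proposition 1, it remains to prove $W(a,b)\subset K$. Mixing with $u$ and using compactness, it suffices to show that $z\in K^{(d)}$ for every $d$ and every positive $z\in\Sigma_d$ whose ratios $z(j-1)/z(j)$ lie in $(a,b)$. Fix such a $z$ and a small $\epsilon>0$. The constants $C,C',C_0,C_1,C_2$ below depend only on the law of $\rho_0$.

**Step 1: a word with shape $z$.** To a word $(s_1,\dots,s_\ell)$ of positive numbers, associate $f(0)=1$ and $f(y)=f(y-1)/s_y$ for $1\le y\le\ell$. We claim that there are $\ell$ and a compact set $\mathcal U\subset(0,\infty)^\ell$ of positive probability for $(\rho_1,\dots,\rho_\ell)$, all of whose words satisfy

$$1/C_0\le f(\ell)\le C_0,\qquad|f|_1\ge1/\epsilon,\qquad\left|f^{(d)}/|f|_1-z\right|_1\le\epsilon .\tag{9}$$

Here $f^{(d)}$ is the reduction of $f$ modulo $d$.

Fix points $a_0<1<b_0$ of the support of $\rho_0$ in $(0,\infty)$, and let $C_1=\max(1/a_0,b_0)$. Choose also support points $a'<b'$ in $(0,\infty)$ that enclose all ratios of $z$, and an integer $j$. We generate a random word in rounds, each starting at a position $y_0$ with $f(y_0)\in[1,C_1]$.

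First append $jd$ independent letters from $\{a',b'\}$, chosen so that $1/s_y$ has mean $z(y)/z(y-1)$. On these positions $f(y)$ has conditional mean $f(y_0)z(y)/z(y_0)$. So their mean contribution to $f^{(d)}$ is a multiple of $z$ with mass at least $j$, and the last value of $f$ has mean at most $C_1$. Then append copies of $a_0$, or copies of $b_0$, until $f$ is again in $[1,C_1]$. This second part adds a geometric sum whose mean is bounded independently of $j$.

For fixed $j$, the contribution of a round is bounded. By the strong law for martingale differences, $f^{(d)}/|f|_1$ is within $O(1/j)$ of $z$ after sufficiently many rounds, while $|f|_1\to\infty$. Take $j$ large, and let $\mathcal U$ be a small closed neighborhood of a long enough realization. This proves (9), with $C_0=2C_1$.

**Step 2: wells.** Call $x\ge1$ a *well* if $(\rho_{x+1},\dots,\rho_{x+\ell})\in\mathcal U$ and there are a number $t\ge x$ and edges $y_-<x$ and $y_+>x+\ell$ such that

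$$c_{y_\pm}\le\frac{Cc_x}t,\qquad\sum_{y\in[y_-,y_+]\setminus[x,x+\ell]}c_y\le Cc_x,\qquad P^\alpha(\tau_x\le Ct)\ge\frac34 .\tag{10}$$

Steps 3 and 4 show that, for a suitable $C$, there are infinitely many wells with positive probability. We first deduce the theorem from this, using excursions from the bottom of a valley as in Gantert et al. (2010).

After $\tau_x$, let the walk make $k=\lfloor t/(8C)\rfloor$ excursions from the well $x$, and let $n$ be the time at which they end. The probability that one of them crosses $y_-$ or $y_+$ is at most $1/4$. For the walk reflected in the edges $[y_-,y_+]$, the mean number of steps they make outside $[x,x+\ell]$ is at most $2Ck\le t/4$. So, with quenched probability at least $1/4$, the time $n$ is finite and

$$\sum_{y\notin[x,x+\ell]}N_n(y)\le(C+1)t,\qquad N_n(x-1)+N_n(x)\ge2k.\tag{11}$$

By the reverse Fatou lemma, (11) holds for infinitely many wells with positive probability.

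Along these wells $n\to\infty$, and $D_n=o(n)$ by Lemma 1. Since $\rho_x\le C$ and $\mathcal U$ is compact, (3) gives

$$N_n(x-1)\le CN_n(x)+o(n),\qquad N_n(x+y)=N_n(x)f(y)+o(n)\quad(0\le y\le\ell).$$

By (9), $N_n(x)\le\epsilon n+o(n)$. The second part of (11) then yields $t\le C'\epsilon n+o(n)$. The first part of (11) and (9) now give $|w_n^{(d)}-\sigma^xz|_1\le C'\epsilon+o(1)$, after enlarging $C'$. The set $K^{(d)}$ is nonrandom and invariant, so its distance from $z$ is at most $C'\epsilon$. Letting $\epsilon\to0$ gives $z\in K^{(d)}$.

**Step 3: existence of wells under (T).** Let $Y_x=\sum_{y\le x}c_y/c_x=1+\rho_x+\rho_x\rho_{x-1}+\cdots$. Then $E^\alpha\tau_x\le2\sum_{0\le y<x}Y_y$. Under (T), $\mathbb P(Y_0>s)=O(s^{-\kappa})$; see Kesten (1973) and Goldie (1991), and Grincevičius (1975) for the arithmetic case.

Put $t_x=(x\log x)^{1/\kappa}$ for $x\ge3$. Use $(\sum Y_y)^\kappa\le\sum Y_y^\kappa$, and truncate each $Y_y^\kappa$ at $x^2$. The truncation has an effect with probability $O(1/x)$, and the truncated sum has mean $O(x\log x)$. Hence, for large $C_2$ and all $x\ge3$, the event

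$$\mathcal P_x=\{Y_x\le C_2,\ E^\alpha\tau_x\le C_2t_x\}$$

has probability at least $1/2$. It depends only on $(\rho_y)_{y\le x}$.

Let $y_+=y_+(x)$ be the first $y>x+\ell$ with $c_y\le c_{x+\ell}/t_x$, and set

$$\mathcal Q_x=\Big\{y_+<\infty,\ \sum_{y=x+\ell}^{y_+}c_y\le C_2c_{x+\ell}\Big\}.$$

Tilt the law of each $\rho_y$ by $\rho_y^\kappa$, and write $\tilde{\mathbb E}$ for the new expectation. Then

$$\mathbb P(\mathcal Q_x)=\tilde{\mathbb E}\left\{(c_{y_+}/c_{x+\ell})^\kappa;\ \mathcal Q_x\right\}.$$

Under the tilted law, $\log\rho_0$ has a finite positive mean. So $\sum_{y\ge0}c_y$ is finite, and the overshoots of the random walk $-\log c_y$ are tight by renewal theory. For large $C_2$, it follows that $\mathbb P(\mathcal Q_x)\asymp1/(x\log x)$.

Let $\mathcal E_x=\mathcal P_x\cap\{(\rho_{x+1},\dots,\rho_{x+\ell})\in\mathcal U\}\cap\mathcal Q_x$. The three events are independent, so $\mathbb P(\mathcal E_x)\asymp\mathbb P(\mathcal Q_x)$ and $s_m:=\sum_{3\le x\le m}\mathbb P(\mathcal E_x)\to\infty$. On $\mathcal E_x$, the site $x$ is a well, with $t=t_x$ and $y_-$ far enough to the left.

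Now let $x<x'$. The event $\mathcal E_x\cap\{y_+(x)\le x'\}$ is independent of $\mathcal Q_{x'}$. On $\mathcal E_x$, at most $\ell+C_2^2$ values $x'\in(x,y_+(x))$ satisfy $\mathcal P_{x'}$, because for $x'>x+\ell$ that event forces $c_{x'}\ge c_{x+\ell}/C_2$. Therefore

$$\sum_{x<x'\le m}\mathbb P(\mathcal E_x\cap\mathcal E_{x'})=O(s_m+s_m^2).$$

By the lemma of Kochen and Stone (1964), infinitely many $\mathcal E_x$ occur with positive probability.

**Step 4: existence of wells under (R).** Let $V(y)=-\log c_y$. For large $m$ and $m/2\le x<m$, write $M=\max_{[0,x]}V$. Let $\mathcal G_x$ be the event that $x$ is the first minimizer of $V$ on $[-m,m]$, that $V(\pm m)\ge M+\sqrt m$, and that $\sum_{|y|\le m}c_y\le C_2c_x$. These events are disjoint. Without the last condition, the probability of their union is bounded below as $m\to\infty$, by Donsker's theorem.

For the last condition, recall that the maximum of a centered random walk with finite positive variance, over $k$ steps, is at most $s\ge0$ with probability $O\{(1+s)/\sqrt{k+1}\}$ (Kozlov, 1976). For $0\le y\le m$, the difference $V(y)-\min_{[0,m]}V$ is at least the average of $V(y)-\min_{[0,y]}V$ and $V(y)-\min_{[y,m]}V$. These are two independent maxima of that kind. Hence

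$$\mathbb E\sum_{y=0}^m\exp\Big\{\min_{[0,m]}V-V(y)\Big\}=O\Big(\sum_{y=0}^m\frac1{\sqrt{(y+1)(m-y+1)}}\Big)=O(1).$$

The same holds on $[-m,0]$. By Markov's inequality, $\liminf_m\sum_x\mathbb P(\mathcal G_x)>0$ for large $C_2$.

Let $\mathcal G'_x$ be the event that $(\rho_{x+1},\dots,\rho_{x+\ell})\in\mathcal U$, and that deleting these letters and moving the later ones $\ell$ places to the left gives an environment in $\mathcal G_x$. Then $\mathbb P(\mathcal G'_x)=\mathbb P(\mathcal U)\mathbb P(\mathcal G_x)$.

On $\mathcal G'_x$, the edges of $[x,x+\ell]$ have total conductance at least $c_x/\epsilon$, and the other edges of $[-m,m+\ell]$ have total conductance at most $C_0C_2c_x$. For small $\epsilon$, the word thus carries more than half of the total. So at most $\ell+1$ of the events $\mathcal G'_x$ occur together, and $\liminf_m\mathbb P(\bigcup_x\mathcal G'_x)>0$.

On $\mathcal G'_x$, take $y_-=-m$, $y_+=m+\ell$ and $t=c_xe^{M+\sqrt m}\ge e^{\sqrt m}$. The first two conditions of (10) hold. The walk reaches $-m$ before $x$ with probability at most $me^{-\sqrt m}$. By the commute time identity,

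$$E^\alpha(\tau_x\wedge\tau_{-m})\le2\sum_{y=-m}^{x-1}c_y\sum_{y=0}^{x-1}\frac1{c_y}\le2C_2\,m\,e^{-\sqrt m}\,t .$$

So the third condition also holds for large $m$. The probability that $[m/2,m)$ contains a well is therefore bounded below, and there are infinitely many wells with positive probability. ∎
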